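# Stable failure of a block Jacobi-like method for real normal matrices under most pivot orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

The block Jacobi-like method of Zhou and Brent computes the eigenvalues of a real normal matrix from sorted $4\times4$ Schur decompositions. For distinct eigenvalues it is ultimately quadratic, provided that it converges. We show that, for a proportion of all cyclic pivot orderings which tends to one as the size grows, it fails on a whole neighbourhood of a normal matrix with distinct eigenvalues. Errors of size $\delta$ cannot end the failure in fewer than order $1/\delta$ sweeps. For large sizes the failing orderings include some fully parallel ones and some which sort in a single sweep. For the standard row-cyclic and ring orderings we prove failure on particular matrices only.

## 1. Introduction

Let $A$ be a real matrix of size $n=2m$ which is normal, so that $AA^T=A^TA$. An orthogonal similarity transformation takes it to a block diagonal form with $2\times2$ blocks. Zhou and Brent [15] compute this form by annihilating the lower off-diagonal blocks one at a time. For distinct eigenvalues and suitably chosen transformations, they prove that a convergent process is ultimately quadratic. Their experiments identify sorting of the eigenvalues as the way to choose the transformations. Mataigne and Absil [9] use the method as the final stage of a recent algorithm.

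It is natural to ask whether the assumption of convergence can be dropped, at least for almost all matrices. The scalar form of the method is due to Greenstadt [7]. Matrices on which it does not converge were soon found [4,5], and Wang [14] studied general limitations of such procedures. Stewart [13] gave a parallel version, and Mehl [10] proved local quadratic convergence for special orderings. For the symmetric Jacobi method, failures without a restriction on the angles are described in [3,6].

An exceptional matrix need not matter in practice, since a perturbation may remove the failure. Rayleigh quotient iteration illustrates the distinction. It fails on open sets of nonsymmetric matrices [2], but its failures on normal matrices are unstable [11]. We show that normality gives the method of [15] no such protection. We know of no earlier example in which this method fails on an open set of normal matrices.

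By a *cyclic ordering* we mean any list of the pairs $(i,j)$, $1\le i<j\le m$, which contains each pair once and is repeated in every sweep. We construct open sets of failure for

- a proportion $1-e^{-\Omega(m)}$ of all cyclic orderings;
- some orderings with only $m-1$ parallel steps, for large even $m$;
- some orderings which sort every sequence in one sweep, for large $m$.

Every pivot submatrix in these examples has four distinct real eigenvalues. The sorting rule of [15] therefore determines the process, and the treatment of complex eigenvalues is irrelevant. The construction does not cover the standard row-cyclic ordering or the ring ordering of [15].

Section 2 explains the idea. Section 3 constructs an attracting cycle and proves a stability result. The example is assembled in Section 4, Section 5 treats parallel and sorting orderings, and Section 6 concludes.

## 2. Basic idea

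We keep $A$ fixed and let the basis move. A *frame* is an ordered decomposition $\mathcal P=(P_1,\dots,P_m)$ of $\mathbb R^n$ into mutually orthogonal planes. If $V_i$ is an orthonormal basis of $P_i$, the current matrix has blocks $A_{ij}=V_i^TAV_j$. We call the eigenvalues of $A_{ii}$ the eigenvalues of the plane $P_i$. Matrix norms are Frobenius norms unless stated otherwise.

The *pivot* of step $(i,j)$ is the compression of $A$ to $P_i\oplus P_j$. The step replaces $P_i$ by an invariant plane of the pivot, and $P_j$ by its orthogonal complement in $P_i\oplus P_j$. This annihilates $A_{ji}$. If the pivot has four distinct real eigenvalues, the sorting procedure 1.1–1.3 of [15, Section 4] selects the plane belonging to the two largest.

We first note that some exceptional matrices are unavoidable. The following is a block form of the familiar cyclic-shift example.

**Lemma 1.** *For each $m\ge3$ there is a real normal matrix with distinct eigenvalues on which the method fails for every ordering and every choice of invariant planes.*

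**Proof.** Let $\Pi$ be the $3\times3$ cyclic shift, let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, and put
$$A=(2I_3\otimes J+\Pi\otimes I_2)\oplus\bigoplus_{k=4}^m kJ .$$
This matrix is normal, with the distinct eigenvalues $\zeta\pm2\mathrm i$, where $\zeta^3=1$, and $\pm k\mathrm i$.

A pivot formed from two of the first three planes is $\begin{pmatrix}2J&I\\0&2J\end{pmatrix}$, up to the order of the planes. Its only invariant plane is the first. Every other pivot is block diagonal, and its two planes are its only invariant planes. Thus the steps merely permute the planes. In every order, one of the three blocks $I$ lies below the diagonal. ∎

Our aim is a much stronger kind of failure.

**Definition.** The method *fails stably* for an ordering if there are a real normal matrix with distinct eigenvalues, a neighbourhood $\mathcal U$ of it in $\mathbb R^{n\times n}$, and $c>0$, such that for every input in $\mathcal U$:

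(a) every pivot has four distinct real eigenvalues;

(b) the strictly lower block triangle always has norm at least $c$, and every sweep annihilates a block of norm at least $c$;

(c) if an arbitrary error of norm at most $\delta$ is added to the matrix after each step, (a) and (b) remain true for $\lfloor c/\delta\rfloor$ sweeps.

We require this both when every step is performed and when steps with $A_{ji}=0$ are omitted.

We shall first find a nonnormal matrix $M$ on which a sequence of nine steps has an attracting cycle. Two copies of $M$ are then placed in the normal dilation (see Halmos [8])
$$C=\begin{pmatrix}M&M^T\\M^T&M\end{pmatrix},\tag{1}$$
which is orthogonally similar to $(M+M^T)\oplus(M-M^T)$. If no pivot ever combines planes from different copies, both cycles continue for ever.

A sweep must visit every pair of *positions*, but sorting moves the planes between positions. We use the oscillation of the cycles to drive exchanges with some additional planes, so that the two copies always miss each other.

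## 3. Theoretical analysis

Consider four planes and the two sequences of steps
$$\begin{aligned}
\text{I}:&\quad(1,4),\ (1,3),\ (2,4);\\
\text{II}:&\quad(1,4),\ (1,3),\ (2,4),\ (1,2),\ (2,3),\ (3,4).
\end{aligned}$$
Put $(d_1,d_2,d_3,d_4)=(5,4,2,0)$.

**Lemma 2.** *There are a nonempty open set $\mathcal M$ of real $8\times8$ matrices and nonempty open intervals $\Gamma_i\subset(d_i-\frac14,d_i+\frac14)$ with the following property. Each $M\in\mathcal M$ has two frames, state $0$ and state $1$, depending analytically on $M$, such that* I *takes state $0$ to state $1$ and* II *takes it back. Moreover:*

(i) *Throughout this cycle the $i$th plane has two distinct real eigenvalues within $\frac14$ of $d_i$. The first step of* I *annihilates a nonzero block.*

(ii) *The eigenvalues of the $i$th plane are both above $\Gamma_i$ in one state and both below $\Gamma_i$ in the other.*

(iii) *The derivative of the nine-step return map, on the $24$-dimensional manifold of frames, has spectral radius less than one.*

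**Proof.** We use a graded matrix, for which the steps approach Gaussian elimination steps.

*The graded limit.* Let $M=DTD^{-1}$, where $D=\operatorname{diag}(\varepsilon,\varepsilon^2,\varepsilon^3,\varepsilon^4)\otimes I_2$. We use block unit lower triangular matrices $L$ as coordinates for frames, the frame being obtained by orthogonalising the block columns of $DL$.

The matrix $N=D^{-2}L^TD^2$ is polynomial in $\varepsilon$ and equals $I$ at $\varepsilon=0$. For small $\varepsilon$ there is therefore a block unit upper triangular $U$, analytic in $(L,\varepsilon)$, such that $NLU$ is block lower triangular. Put $W=LU$. The matrix $W^TD^2W=U^TD^2NLU$ is symmetric and block lower triangular, so
$$W^TD^2W=\operatorname{diag}(\varepsilon^{2i}\Delta_i).$$
Here $W$ and the $\Delta_i$ are analytic, with $W=L$ and $\Delta_i=I$ at $\varepsilon=0$.

The planes are thus spanned by the block columns $DW_i$. In this basis the pivot $(i,j)$ is the corresponding principal submatrix of $W^{-1}TW$. Suppose that its selected invariant plane is the range of $\binom IX$. The step replaces $W_i$ and $W_j$ by
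$$W_i+W_jX,\qquad W_j-\varepsilon^{2(j-i)}W_i\Delta_i^{-1}X^T\Delta_j .$$
The new $L$ is the block unit lower triangular factor of the new $W$.

As long as the selected eigenvalues are separated from the other two, $X$ is analytic. Hence the step extends analytically in $(T,L,\varepsilon)$ to $\varepsilon=0$. There it becomes
$$L\mapsto L(I+E_{ji}\otimes X),\tag{2}$$
where $E_{ji}$ is a $4\times4$ matrix unit and $X$ annihilates block $(j,i)$ of the new $L^{-1}TL$.

*The cycle.* Define
$$S(x,s,z)=\begin{pmatrix}
5+bx&-4-b&b&0\\
5x+bz&4+bs&5&b\\
(3+b)z-3x-bx^2&(3+b)s+(4+b)x&2-bx&3+b\\
5-z(5+bx)-s(5x+bz)&(4+b)z-4s-bs^2&-bz-5s&-bs
\end{pmatrix}.$$
Multiplication shows that $S(x,s,z)=G^{-1}S(0,0,0)G$ for $G=I+xE_{31}+sE_{42}+zE_{41}$. Take
$$T_b=S(0,0,0)\otimes I_2+\tfrac b2\,I_4\otimes\operatorname{diag}(1,0).$$

For small $b$, the first six steps (2), started at $L=I$, produce $L=G\otimes I_2$ with the values of $(x,s,z)$ in Table 1. Indeed, in each line the required entry of $S$ is zero, and the diagonal is close to $(5,4,2,0)$, so the sorting rule is obeyed. The last three steps leave $L=I$ unchanged.

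**Table 1.** The cycle, and its linearisation for $b=0$.

| Step | $(x,s,z)$ after the step | $(y_{41},y_{31},y_{42})$ after the step |
|---|---|---|
| start | $(0,0,0)$ | $(12,12,12)$ |
| $(1,4)$ | $(0,0,1)$ | $(66,12,12)$ |
| $(1,3)$ | $(1,0,1)$ | $(36,46,12)$ |
| $(2,4)$ | $(1,1,1)$ | $(-24,46,-24)$ |
| $(1,4)$ | $(1,1,0)$ | $(-88,46,-24)$ |
| $(1,3)$ | $(0,1,0)$ | $(-58,2,-24)$ |
| $(2,4)$ | $(0,0,0)$ | $(2,2,2)$ |

*The derivative.* Set $b=\varepsilon=0$ and perturb $L$ to $L(I+Y)$, with $Y$ strictly block lower triangular. The four entries of the blocks of $Y$ obey identical, uncoupled linearised recurrences. We may therefore treat the blocks as scalars $y_{ji}$.

A step with multiplier $\xi$ first replaces $Y$ by $(I-\xi E_{ji})Y(I+\xi E_{ji})$. In step $(1,3)$ this adds $\xi y_{43}$ to $y_{41}$. In step $(2,4)$ it subtracts $\xi y_{21}$ from $y_{41}$. In the other steps it has no effect.

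The step then resets $y_{ji}$ so that $(SY-YS)_{ji}=0$, with $S$ evaluated after the step. For steps $(1,4)$, $(1,3)$ and $(2,4)$ the equations are, respectively,
$$\begin{aligned}
5y_{41}&=4(z-s)y_{21}-5sy_{31}-5xy_{42}-3(z-x)y_{43},\\
3y_{31}&=3y_{41}+(3s+4x)y_{21}-5xy_{32},\\
4y_{42}&=4y_{41}-5sy_{32}-(3s+4x)y_{43}.
\end{aligned}$$
For the last three steps they are
$$y_{21}=5y_{31},\qquad 2y_{32}=4y_{31}+3y_{42},\qquad 2y_{43}=-5y_{42}.$$

The fifth step sets $y_{31}=y_{41}+y_{21}$. The sixth adds $y_{21}$ to $y_{41}$ and then sets $y_{42}=y_{41}$. Every output of the nine steps is therefore a multiple of
$$(y_{41},y_{31},y_{42},y_{21},y_{32},y_{43})=(12,12,12,60,42,-30).$$
Table 1 follows this vector round the cycle and shows that it is multiplied by $1/6$. The spectral radius is thus $1/6$.

By the implicit function theorem, the cycle persists analytically and satisfies (iii) for all $(T,\varepsilon)$ near $(T_0,0)$. Fix a small $b>0$. At $(T_b,0)$ the two eigenvalues of each diagonal block differ by $b/2$, and both move by $b$ between the states. This leaves room for $\Gamma_i$. The first block annihilated is $5I$. Properties (i) and (ii) are open, so we may fix a small $\varepsilon>0$ and let $T$ range over a small neighbourhood of $T_b$. ∎

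We now fix $M\in\mathcal M$ with two further properties.

First, the span of each subset of the finitely many planes in the cycle has constant dimension for matrices near $M$. These dimensions are lower semicontinuous, so this holds on the nonempty open set where their sum is largest.

Second, $M+M^T$ and $M-M^T$ have simple eigenvalues. This holds on a dense set. It implies that $M-M^T$ is nonsingular and that the matrix $C$ in (1) has distinct eigenvalues.

Let $A_0=C\oplus\Lambda$, where $\Lambda$ is real diagonal and all eigenvalues of $A_0$ are distinct. Consider a frame $\mathcal P_0$ which consists, in some order, of

- the planes $e_1,\dots,e_4$ of state 0 in the first copy of $\mathbb R^8$;
- the planes $f_1,\dots,f_4$ of state 1 in the second copy;
- coordinate planes of $\Lambda$.

We call the first eight planes *active* and the others *passive*. One plane is *higher* than another if both its eigenvalues exceed both those of the other. A *meeting* is a step on two planes, at least one of them passive, of which one is higher than the other. It keeps or exchanges the two planes, and their names move with them.

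A sweep starting from $(A_0,\mathcal P_0)$ is *admissible* if the following conditions hold.

1. The $e_i$ undergo I and then II, the $f_i$ undergo II and then I, and all other steps are meetings.
2. Every plane ends in its initial position.
3. Each passive plane either has at most one meeting with an active plane, or is *remote*.

A remote plane is one which is never exchanged and whose eigenvalues have the same sign and sufficiently large modulus. The bound needed depends only on $C$ and on the sequence of meetings.

Let $\Phi_A$ be the map which one sweep induces on frames, and put $\Psi(A,\mathcal P)=(A,\Phi_A(\mathcal P))$. In an admissible sweep all pivots have distinct real eigenvalues. Thus $\Psi$ is analytic near its fixed point $(A_0,\mathcal P_0)$. Write $\Phi'$ for the derivative of $\Phi_{A_0}$ at $\mathcal P_0$.

The fixed point is not attracting, since nothing corrects a rotation between the two copies. The next lemma shows that such rotations do not accumulate.

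**Lemma 3.** *For an admissible sweep there is an analytic manifold $Z$ of fixed points of $\Psi$, passing through $(A_0,\mathcal P_0)$, with the following properties.*

(i) *On $Z$, each meeting only keeps or exchanges its two planes.*

(ii) *The set $Z_0=\{\mathcal P:(A_0,\mathcal P)\in Z\}$ is an analytic manifold with tangent space $\ker(\Phi'-I)$ at $\mathcal P_0$.*

(iii) *Given a neighbourhood of a point of $Z$, all orbits starting sufficiently near that point remain in the neighbourhood. With an error $O(\delta)$ in each sweep, they remain there for $\Omega(1/\delta)$ sweeps.*

**Proof.** We count the contracting directions, and then show that the same number of equations suffices to define a fixed point.

*Contracting directions.* Perturb the frame by $\exp X$, where $X$ is skew-symmetric and is taken modulo rotations within planes. To first order the matrix changes by $A_0X-XA_0$. A step adds to $X$ a matrix supported on the two pivot planes, chosen so that the annihilated block remains zero. The parts of $X$ behave as follows.

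The part joining the two copies of $\mathbb R^8$ never changes. The part within a copy is affected only by itself and by this joining part. By Lemma 2(iii), the two copies contribute $48$ eigenvalues of $\Phi'$ in the open unit disc.

The part joining two passive planes is set to zero if they meet, and is otherwise unchanged. If $\nu$ distinct pairs of passive planes meet, we obtain $4\nu$ zero eigenvalues.

The part joining a passive plane $p$ to $\mathbb R^{16}$ has one column $\xi$ for each eigenvalue $\kappa$ of $p$. It changes only when $p$ meets an active plane. If that plane has orthonormal basis $V$, the change is
$$\xi\mapsto\xi-V(V^TKV)^{-1}V^TK\xi.\tag{3}$$
Here $K=C-\kappa I$ if $p$ is the higher plane, and $K=C^T-\kappa I$ otherwise.

Let $H_p$ be the span of the active planes met by $p$, taken at the times of meeting. It is invariant under the maps (3). If there is only one meeting, (3) vanishes on $H_p$. For a remote plane, (3) tends to $I-VV^T$ as $|\kappa|\to\infty$. These orthogonal projections have no common nonzero fixed vector in $H_p$, so their product has spectral norm less than one on $H_p$. The same holds for the product of the maps (3) when $|\kappa|$ is large.

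Altogether, $\Phi'$ has at least
$$k=48+4\nu+2\sum_p\dim H_p$$
eigenvalues in the open unit disc.

*Fixed points.* For $(A,\mathcal P)$ near $(A_0,\mathcal P_0)$, define an *ideal sweep* as follows. The compression of $A$ to $e_1\oplus\dots\oplus e_4$, in an analytically chosen orthonormal basis, is near $M$. Replace the $e_i$ by state 0 of this compression, and let them follow its exact cycle. Treat the $f_i$ likewise, starting from state 1. At meetings, only keep or exchange the planes, as in the admissible sweep.

The ideal sweep ends where it starts. Its spaces $H_p$ have constant dimension by the choice of $M$, so they depend analytically on $(A,\mathcal P)$.

Define an analytic function $\rho(A,\mathcal P)\in\mathbb R^k$ with the following components:

- the $48$ coordinate differences between the active planes of $\mathcal P$ and their ideal replacements;
- for each pair of passive planes which meet, the block of $A$ with rows in the lower plane and columns in the higher;
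- for each passive $p$, the block of $A$ with rows in $H_p$ and columns in $p$ if $p$ is higher than the active planes it meets, and the opposite block otherwise.

Condition 3 makes the last choice unambiguous. We have $\rho(A_0,\mathcal P_0)=0$.

Now apply a true step to an ideal frame. A step of I or II gives the next ideal frame exactly. At a meeting, the block with rows in the lower plane and columns in the higher is $O(\|\rho\|)$. The two spectra are separated, so the result is within $O(\|\rho\|)$ of the next ideal frame. Since the steps are locally Lipschitz, induction gives
$$\operatorname{dist}(\Phi_A(\mathcal P),\mathcal P)=O(\|\rho(A,\mathcal P)\|).\tag{4}$$
When $\rho=0$, the true and ideal sweeps coincide.

Let $\rho'$ be the derivative of $\rho$ with respect to the frame at $(A_0,\mathcal P_0)$. By (4), $\ker\rho'\subseteq\ker(\Phi'-I)$. The first space has codimension at most $k$, and the second has codimension at least $k$. They are therefore equal, and $\rho'$ is onto. Taking for $Z$ a small piece of $\{\rho=0\}$ proves (i) and (ii).

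*Stability.* The rest is the standard argument for a manifold of equilibria; see [1]. In local coordinates $(y,w)$ with $w=\rho$,
$$\Psi(y,w)=\bigl(y+F(y,w)w,\ R(y,w)w\bigr).$$
At the base point, the $k\times k$ matrix $R$ must account for the $k$ eigenvalues found above. In a suitable operator norm, therefore, $\|R\|\le\theta<1$ nearby. Allowing an error $O(\delta)$ in each sweep, we obtain
$$\|w_t\|\le\theta^t\|w_0\|+O(\delta),\qquad \|y_t-y_0\|=O(\|w_0\|+t\delta)$$
for as long as the orbit stays in this neighbourhood. Property (iii) follows by induction on $t$. ∎

At $\mathcal P_0$ the exchanges take place at zero blocks, where an implementation might omit them. We remove this defect by moving along $Z_0$.

**Lemma 4.** *If an ordering has an admissible sweep, the method fails stably for that ordering.*

**Proof.** Let $B=A_0-A_0^T$. It vanishes on the passive planes of $\mathcal P_0$, and on $\mathbb R^{16}$ it is
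$$\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes(M-M^T),$$
which has rank 8. We claim that, for each exchange, the block of $B$ between the two exchanged planes does not vanish identically on $Z_0$ near $\mathcal P_0$.

A passive plane $p$ which is exchanged is not remote. Consider its first eigenvalue $\kappa$. Put $N_p=\ker V^TK$, with $V,K$ as in (3), or $N_p=\mathbb R^{16}$ if $p$ meets no active plane. By Lemma 3(ii), there are curves in $Z_0$ along which the first basis vectors of these planes move with any prescribed velocities $\xi_p\in N_p$.

For an exchange of passive planes $p$ and $q$, one entry of the block along such a curve is $t^2\xi_q^TB\xi_p+O(t^3)$. The spaces $N_p$ and $N_q$ have codimension at most 2. If the leading coefficient always vanished, $B$ would have rank at most 4, which is false.

For an exchange of $p$ with an active plane, one column of the block is $tV^TB\xi_p+O(t^2)$. The matrix $V^TB$ has rank 2. If it vanished on $N_p$, its kernel in $\mathbb R^{16}$ would equal $N_p$. Then $N_p$ would contain all vectors $(v,v)$ with $v\in\mathbb R^8$. But $K$ acts on these vectors as the nonsingular matrix $M+M^T-\kappa I$, so $V^TK$ cannot annihilate them all. This proves the claim.

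By analyticity, there is $\mathcal P_1\in Z_0$, arbitrarily near $\mathcal P_0$, at which all these blocks are nonzero. At each exchange, the block of $A_0$ which ends below the diagonal is zero by Lemma 3(i). The block which starts below the diagonal is therefore nonzero, and the exchange cannot be omitted near $(A_0,\mathcal P_1)$. At all other steps the two planes are already in order, so omitting a step with a zero block changes nothing.

Write $A_0$ in an orthonormal basis adapted to $\mathcal P_1$. This gives a normal matrix with distinct eigenvalues. Throughout its sweep, the coupling between the $e_i$ and the $f_i$ is nonzero. A block triangular normal matrix is block diagonal, so the lower block triangle never vanishes. By Lemma 2(i), some step annihilates a nonzero block.

Thus (a) and (b) hold uniformly for single sweeps starting near $(A_0,\mathcal P_1)$. Lemma 3(iii) extends them to all sweeps. It also gives (c), because errors of size $\delta$ in the steps change $\Psi$ by $O(\delta)$. ∎

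## 4. The example

We now construct an ordering $\omega$ of the 496 pairs of 32 positions which has an admissible sweep. Divide the positions into eight consecutive *windows* of four.

For each $i$, one of $e_i,f_i$ initially has its eigenvalues above $\Gamma_i$, and the other has them below. Call these planes $a$ and $a'$, respectively. Choose six passive planes $p_1,p_2,p_3,q_1,q_2,q_3$ with eigenvalues in $\Gamma_i$, each higher than the next. Fill windows $2i-1$ and $2i$ with
$$(a,p_1,p_2,p_3),\qquad(q_1,q_2,q_3,a').$$
We call these the *home* arrangements. The whole initial frame is sorted.

When $a$ has fallen below $\Gamma_i$, the step $(1,4)$ within its window produces the *away* arrangement $(p_3,p_1,p_2,a)$. When $a$ has risen again, the other five pairs of the window restore the home arrangement:
$$\begin{aligned}
(p_3,p_1,p_2,a)&\xrightarrow{(1,3)}(p_2,p_1,p_3,a)\xrightarrow{(2,4)}(p_2,a,p_3,p_1)\xrightarrow{(1,2)}(a,p_2,p_3,p_1)\\
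&\xrightarrow{(3,4)}(a,p_2,p_1,p_3)\xrightarrow{(2,3)}(a,p_1,p_2,p_3).
\end{aligned}$$
Each passive plane meets $a$ exactly once in these six steps. In even windows we use the mirror image, replacing position $r$ by $5-r$.

The sweep has four stages.

1. Apply I to the $e_i$ and II to the $f_i$, at their current positions.
2. Move windows $1,\dots,8$, in this order, to their away arrangements.
3. Apply II to the $e_i$ and I to the $f_i$, at their new positions.
4. Return windows $1,\dots,8$, in this order, to their home arrangements.

By Lemma 2(ii), the sorting rule makes exactly these moves. No pair of positions is used twice, because all active planes change position between stages 1 and 3.

Every unused pair joins two different windows $u<v$. During the sweep these windows pass through all four combinations
$$(\text{home},\text{home}),\quad(\text{away},\text{home}),\quad(\text{away},\text{away}),\quad(\text{home},\text{away}).$$
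Each position holds a passive plane in at least one arrangement of its window. There is therefore a moment when both positions of the unused pair hold passive planes, and we insert the pair at that moment. The step changes nothing, since the passive planes of window $u$ are higher than those of window $v$.

This defines $\omega$, and its sweep is admissible. We say that an ordering *contains* $\omega$ if the pairs within some 32 consecutive positions occur in the relative order $\omega$. The other pairs may be interspersed in any way.

**Theorem 1.** *The method fails stably for every cyclic ordering which contains $\omega$. Such orderings form a proportion at least*
$$1-\left(1-\frac1{496!}\right)^{\lfloor m/32\rfloor}$$
*of all cyclic orderings on $m$ positions.*

**Proof.** Use the frame above in the 32 positions. Fill the earlier positions with passive planes having large positive eigenvalues, and the later ones with passive planes having large negative eigenvalues, all in decreasing order. These planes never move, so they are remote. The sweep is admissible and Lemma 4 applies.

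In a uniformly random ordering, the relative orders on disjoint sets of pairs are independent and uniform. Taking $\lfloor m/32\rfloor$ disjoint intervals of positions gives the bound. ∎

In particular, for each of these orderings there is a normal matrix $A_0$ with distinct eigenvalues such that the method fails on $Q^TA_0Q$ with positive probability, when $Q$ is a Haar-distributed orthogonal matrix. The open set also contains all sufficiently close near-normal matrices.

## 5. Parallel and sorting orderings

The ring ordering of [15] has two attractive features. It needs only $m-1$ parallel steps, and it sorts any fixed sequence in one sweep. We show that neither feature, taken alone, prevents stable failure.

**Theorem 2.**

(i) *Let $m\ge15000$ be even. Any ordering made of $m-1$ steps of $m/2$ disjoint pairs can be turned into one for which the method fails stably, by relabelling the positions and permuting the steps.*

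(ii) *For every sufficiently large $m$, the method fails stably for some cyclic ordering whose compare-exchange operations sort every sequence of $m$ numbers in one sweep.*

**Proof.** (i) We choose 32 positions whose pairs all lie in different steps. Suppose that $r\le31$ have been chosen. A chosen position and a step already used exclude at most one further position. At most $r+r\binom r2\le14446$ positions are therefore unavailable, and the choice can continue. Label the 32 positions consecutively, arrange their 496 steps according to $\omega$, and apply Theorem 1.

(ii) Let $H$ be the set of numbers $2^\alpha3^\beta<m$, with integers $\alpha,\beta\ge0$. Pratt [12] proved that the pairs $(j,j+h)$, taken for $h\in H$ in decreasing order and for each $h$ with $j$ increasing, form a sorting network. No pair is repeated in it.

Put $H^*=H\cup(-H)\cup\{-15,\dots,15\}$. Since $|H^*-H^*|=O(\log^4m)$, for large $m$ we can greedily choose multiples of five $h_1<\dots<h_8$ in $[16,m-15]$ such that the sets $h_u+H^*$ are disjoint.

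Place window $u$ at positions $h_u,h_u+5,h_u+10,h_u+15$ if $u$ is odd, and at $h_u-15,h_u-10,h_u-5,h_u$ if $u$ is even. Its active plane then starts at $h_u$. Fill all other positions with new passive planes so that the initial frame is sorted.

Apply $\omega$ to the windows. Immediately after stage 2, insert all pairs joining some $h_u$ to a new position outside $h_u+H^*$. At that moment $h_u$ holds a passive plane of window $u$. The new position lies outside the interval spanned by this window, so the two planes are in order.

Put all remaining pairs after stage 4, ending with Pratt's network. Its pairs are still unused: no element of $H$ is divisible by five, and no inserted pair has its difference in $H$. An ordering which ends with a sorting network sorts every sequence.

After stage 4 our frame is sorted, so the added steps leave it unchanged. A new plane meets an active plane only if its position lies in some $h_u+H^*$, and hence at most once. The sweep is admissible and Lemma 4 applies. ∎

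## 6. Conclusions

The local convergence theorem of Zhou and Brent cannot be extended to almost-everywhere convergence for general cyclic orderings. This remains so if one asks only for most orderings, for all fully parallel orderings, or for all orderings which sort in one sweep. Sorting, which secures the quadratic rate near a solution, is also the mechanism of failure in our examples.

The constants in Theorems 1 and 2 are large, and the results do not suggest that failure is frequent on random inputs. For the standard row-cyclic and ring orderings, Lemma 1 excludes convergence for all normal matrices with distinct eigenvalues. Whether these two orderings converge for almost all of them remains open. Any proof must use more than local quadratic convergence and the ability of a sweep to sort.
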